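# Existence of trajectories in the continuous-time ergodic algorithm: the critical dimension without normalization, and a convex counterexample with it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai proved that trajectories of a projected subgradient system converge ergodically to solutions of a monotone equilibrium problem. We ask whether trajectories exist. Fix any $C^1$ step allowed by Hai's theorem, and consider bifunctions on $\mathbb R^m\times\mathbb R^m$ whose diagonal subgradients have norm at most one, so that the normalization of the step is inactive. We show that a global trajectory exists for every such problem and every feasible initial point if and only if $m\le 3$. The normalization is a separate obstruction: for every positive continuous step, we construct a convex minimization problem on a cube in $\mathbb R^5$ and an initial point from which the normalized system has no trajectory, even locally.

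**Keywords.** Equilibrium problem; Ergodic algorithm; Nonconvex differential inclusion; Critical dimension.

## 1. Introduction

Given a nonempty closed convex set $C\subset\mathbb R^m$ and a monotone bifunction $f$, the equilibrium problem asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. Write $T(x)=\partial f(x,\cdot)(x)$. To solve this problem, Hai [10] introduced the system

$$\dot x=\delta\Big\{P_C\Big(x-\frac{\alpha(t)}{\max\{1,\|w\|\}}\,w\Big)-x\Big\},\qquad w(t)\in T(x(t)),\quad x(0)\in C. \tag{1.1}$$

Here $\delta>0$, and the step $\alpha$ is positive and continuous. If $T$ takes its values in the unit ball, then (1.1) is the same as

$$\dot x=\delta\{P_C(x-\alpha(t)w)-x\},\qquad w(t)\in T(x(t)),\quad x(0)\in C. \tag{1.2}$$

Theorem 4.1 of [10] states that weighted averages of a trajectory of (1.1) converge to a solution, provided that one exists and

$$\int_0^\infty\alpha=\infty,\qquad\int_0^\infty\alpha^2<\infty. \tag{1.3}$$

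That theorem takes the trajectory as given. This paper examines how far it can be strengthened to include existence.

For a continuous single-valued $T$, Peano's theorem applies. For a set-valued $T$, the right-hand side is upper semicontinuous but need not have convex values, so the classical theorem [1] does not apply. The nonconvex theorem of Bressan, Cellina and Colombo [4] requires a cyclically monotone right-hand side. The results of [5, 6] cover projection onto the tangent cone, which gives a different system.

The closest theory is that of doubly nonlinear inclusions [7, 11]. Indeed, for $\delta=1$, system (1.2) reads
$$\dot x+N_C(x+\dot x)+\alpha T(x)\ni0.$$
That theory treats a set-valued $T$ through the chain rule for a potential, and a general monotone operator has no potential.

For operators defined on all of $\mathbb R^m$, we prove the following.

- If $m\le3$, $T$ is bounded on $C$ and $\alpha$ has locally bounded variation, then (1.2) has a global solution from every point of $C$ (Theorem 3.1).
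- For every $C^1$ step satisfying (1.3), global existence fails for some problem in $\mathbb R^4$ with $T$ taking values in the unit ball (Theorem 3.2).
- If $T$ is the subdifferential of a finite convex function, then (1.2) is locally solvable in every dimension. For every step, (1.1) can fail to be locally solvable for such a $T$ in $\mathbb R^5$ (Proposition 4.1 and Theorem 4.1).

Hai's convergence theorem remains valid for those trajectories that exist.

The existence proof uses Fukushima's regularized gap function [9], which is a known Lyapunov tool for smooth projected systems [12]. In each counterexample, a quantity is forced to leave zero at arbitrarily early times, but once it has left zero it switches off the force that moved it. This logical pattern comes from Benardete's paradoxes of infinite regress [3].

Section 2 collects the lemmas. Section 3 determines the critical dimension for (1.2), and Section 4 treats convex minimization.

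## 2. Preliminaries

Standard facts on projections and monotone operators can be found in [2, 5]. We write $a_+=\max\{a,0\}$.

**Assumption 2.1.** The operator $T:\mathbb R^m\rightrightarrows\mathbb R^m$ is maximal monotone, and $T(x)\neq\emptyset$ for all $x$.

Such an operator is locally bounded, with compact convex values and closed graph. The assumption holds for $T(x)=\partial f(x,\cdot)(x)$ whenever $f:\mathbb R^m\times\mathbb R^m\to\mathbb R$ is monotone, zero on the diagonal, convex in its second variable and upper semicontinuous in its first. Conversely, every such $T$ arises from
$$f(x,y)=\max_{w\in T(x)}\langle w,y-x\rangle.$$
If $C$ is compact, the equilibrium problem has a solution, so all of Assumption 4.1 in [10] holds.

**Definition 2.1.** A *solution* of (1.1) or (1.2) on an interval is a locally absolutely continuous function satisfying the system almost everywhere for some measurable $w$. It is *global* if the interval is $[0,\infty)$.

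Measurability of $w$ is no restriction, by Filippov's selection lemma [1]. Solutions remain in $C$, because $x(t)$ is an average of $x(0)$ and earlier projections.

Three rescalings will be used. A change of time gives $\delta=1$. Multiplying a solution by $k>0$ gives a solution for the data $(T(\cdot/k),kC,k\alpha)$. Finally, (1.2) is unchanged when $(T,\alpha)$ is replaced by $(T/k,k\alpha)$. From now on, all proofs take $\delta=1$.

**Lemma 2.1.** *Let $T_0$ be a bounded monotone operator on an open set $O$, with nonempty convex values and graph closed in $O\times\mathbb R^m$. Then $T_0$ is the restriction of a bounded operator satisfying Assumption 2.1.*

*Proof.* No pair $(x,w)$ with $x\in O$ and $w\notin T_0(x)$ can be added monotonically to $T_0$. To see this, strictly separate $w$ from $T_0(x)$ by a vector $v$, and test at $x+tv$ for small $t>0$.

Choose $T$ maximal among the monotone extensions with values in a fixed closed ball. It has convex values and closed graph, and it has full domain by the Debrunner–Flor theorem [8]. The preceding observation, applied to $T_0$ and to $T$, finishes the proof. □

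Set
$$\Phi(t,x,w)=P_C(x-\alpha(t)w)-x,\qquad g(t,x,w)=\max_{y\in C}\Big\{\langle w,x-y\rangle-\frac{\|x-y\|^2}{2\alpha(t)}\Big\}.$$
The function $g$ is convex in $w$ and is a $C^1$ function of $(\alpha(t),x,w)$, with $\nabla_wg=-\Phi$. For fixed $(t,x)$, firm nonexpansiveness of $P_C$ gives

$$\|\Phi(w)-\Phi(w')\|^2\le-\alpha\langle\Phi(w)-\Phi(w'),w-w'\rangle. \tag{2.1}$$

**Lemma 2.2.** *Fix $(t,x)$. The map $\Phi$ is constant on the set of minimizers of $g$ over a convex set. It takes at most two values on the intersection of a line with a set $\{g=\mathrm{const}\}$.*

*Proof.* If $g$ is constant on a segment, then so is $\Phi$, by (2.1). A level set of a convex function on a line is an interval or has at most two points. □

Now identify $\mathbb R^2$ with $\mathbb C$. For $D=[-d,d]^2$ and $\operatorname{Re}\zeta\ge0$, define
$$B(\xi,\zeta)=\{p\in D:\ \xi-\zeta p\in N_D(p)\}.$$

**Lemma 2.3.** *The map $B$ has nonempty compact convex values and closed graph. If $p\in B(\xi,\zeta)$ and $p'\in B(\xi',\zeta')$, then:*

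(i) *$p_k=d\operatorname{sign}\xi_k$ whenever $|\xi_k|>2d|\zeta|$;*

(ii) *$\xi_kp_k\ge\zeta p_k^2$ whenever $\zeta$ is real;*

(iii) $\langle p-p',\xi-\xi'\rangle\ge\operatorname{Re}\zeta\,\|p-p'\|^2-2d|\zeta-\zeta'|\,\|p-p'\|$.

*Proof.* The set $B(\xi,\zeta)$ is the solution set of the variational inequality on $D$ for the monotone map $p\mapsto\zeta p-\xi$. This gives the first statement. Parts (i) and (ii) follow coordinatewise. Part (iii) follows from monotonicity of $N_D$ and $\|p'\|\le2d$. □

The next lemma says that, for imaginary $\zeta$, a jump in the force produces an oscillation whose size is independent of its frequency.

**Lemma 2.4.** *Put $M=1200$, $c=\frac12(1+2M)^{-3}$ and $\varepsilon_0=c/240$. Let $I_-$ and $I_+$ be adjacent compact intervals. Let $r>0$, $|\gamma_\pm|\le d/4$ and $\eta=|\gamma_+-\gamma_-|>0$. Let $\theta_\pm:I_\pm\to[0,\varepsilon_0\eta]$ be Lipschitz, each with variation at most $\varepsilon_0\eta$.*

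*Suppose that $\xi$ is Lipschitz on $I_-\cup I_+$, that $|\xi_1|,|\xi_2|\le Mrd$, and that almost everywhere on $I_\pm$,*
$$\dot\xi_1=-\alpha(p_1-\gamma_\pm),\qquad\dot\xi_2=-\alpha p_2-\mu,\qquad\mu=\tfrac\alpha2(-p_2-\theta_\pm)_+,$$
*where $p\in B(\xi,ir)$. Then*
$$\int_{I_-\cup I_+}\mu\ \ge\ \varepsilon_0\eta\min_\pm\int_{I_\pm}\alpha-Mrd.$$

*Proof.* Put $P=\xi/(ir)=(\xi_2/r,-\xi_1/r)$. The normal vector $ir(P-p)\in N_D(p)$ is orthogonal to $P-p$. Hence $P\in\operatorname{int}D$ implies $p=P$. Also, $|p_2|<d$ implies $P_1=p_1$, and $|p_1|<d$ implies $P_2=p_2$.

On either interval, drop the subscript and set
$$Q=P-(\gamma,0),\qquad q=p-(\gamma,0),\qquad G=\|Q\|^2-\tfrac12(-Q_2-\theta)_+^2.$$
Then $\|Q\|^2/2\le G\le\|Q\|^2$. While $P\in\operatorname{int}D$, the equations give $\dot G=(-Q_2-\theta)_+\dot\theta$, so $\sqrt G$ changes by at most the variation of $\theta$.

Suppose $\|Q\|<\eta/8$ at some time. Since $\eta\le d/2$, continuation in both time directions shows that $P\in\operatorname{int}D$, $\sqrt G\le\eta/4$ and $\|Q\|<\eta/2$ on the whole interval. This cannot hold on both intervals, because $P$ is continuous at their common endpoint. Thus $\|Q\|\ge\eta/8$ throughout one of them, which we call $I$. On $I$ we also have $\|q\|\ge\eta/8$, since either $p=P$ or $p\in\partial D$.

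On $I$, let $F=rQ_1Q_2/\|Q\|$. Then $|F|\le Mrd$ and
$$\dot F=\alpha q_1\frac{Q_1^3}{\|Q\|^3}+\dot\xi_2\frac{Q_2^3}{\|Q\|^3},\qquad|\dot\xi_2|\le\alpha|p_2|.$$
We claim that $\dot F\ge\alpha(c\|q\|-6|p_2|)$.

If $|p_2|\ge|q_1|/2$, this follows from $\dot F\ge-3\alpha|p_2|$ and $\|q\|\le3|p_2|$. Otherwise $|p_2|<d$, so $Q_1=q_1$. In that case, either $Q_2=p_2$, or $|p_1|=d$ and $|Q_1|\ge3d/4$. Both alternatives give $|Q_2|\le2M|Q_1|$, and the claim follows.

Integrating the claim yields
$$\int_I\alpha|p_2|\ge5\varepsilon_0\eta\int_I\alpha-\tfrac13Mrd.$$
On the other hand, $\alpha|p_2|\le-\dot\xi_2+3\mu+2\alpha\theta$. Therefore
$$\int_I\alpha|p_2|\le2Mrd+3\int_I\mu+2\varepsilon_0\eta\int_I\alpha.$$
The two inequalities prove the lemma. □

## 3. Main results

**Theorem 3.1.** *Let $m\le3$, let Assumption 2.1 hold, and let $\alpha$ be positive, continuous and of locally bounded variation. Then (1.2) has a local solution from every $x_0\in C$. If $T$ is bounded on $C$, it has a global solution from every $x_0\in C$.*

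*Proof.* Local existence suffices. Indeed, $\|\dot x\|\le\alpha\|w\|$, so if $T$ is bounded on $C$, a solution on a bounded interval has an endpoint in $C$ from which it can be restarted. Zorn's lemma then gives a global solution.

**Step 1: Approximation.** Let $w_0$ minimize $g(0,x_0,\cdot)$ over $T(x_0)$, and put $v_0=\Phi(0,x_0,w_0)$. If $v_0=0$, then $-w_0\in N_C(x_0)$ and the constant function is a solution. Assume $v_0\ne0$.

For $0<\varepsilon\le1$, let $T_\varepsilon(x)$ be the unique $w$ satisfying
$$w\in T(x-\varepsilon(w-w_0)).$$
This translated Yosida approximation is monotone and Lipschitz, and $T_\varepsilon(x_0)=w_0$. Nonexpansiveness of the resolvent gives
$$\|x-\varepsilon(w-w_0)-x_0\|\le\|x-x_0\|.$$
Consequently, the solutions of
$$\dot x_\varepsilon=\Phi(t,x_\varepsilon,w_\varepsilon),\qquad w_\varepsilon=T_\varepsilon(x_\varepsilon),\qquad x_\varepsilon(0)=x_0$$
exist on a common interval $[0,t_1]$, where $x_\varepsilon$ and $w_\varepsilon$ are uniformly bounded.

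Put $E_\varepsilon(t)=g(t,x_\varepsilon(t),w_\varepsilon(t))$. Since $\langle\dot w_\varepsilon,\dot x_\varepsilon\rangle\ge0$, the chain rule gives

$$E_\varepsilon(t')-E_\varepsilon(t)\le K\big(t'-t+\operatorname{Var}_{[t,t']}\alpha\big),\qquad t<t', \tag{3.1}$$

with $K$ independent of $\varepsilon$. As $t\to0$, with $\varepsilon$ arbitrary, every cluster point of $w_\varepsilon(t)$ therefore minimizes $g(0,x_0,\cdot)$ over $T(x_0)$. By Lemma 2.2, we may reduce $t_1$ so that

$$\|\dot x_\varepsilon-v_0\|\le\|v_0\|/4. \tag{3.2}$$

By the Arzelà–Ascoli and Helly theorems, we may restrict to a sequence $\varepsilon\to0$ along which $x_\varepsilon\to x$ uniformly and $E_\varepsilon\to E$ pointwise. The derivative $\dot x$ also satisfies (3.2).

**Step 2: Reduction to an equality of energies.** Almost every $t_0\in(0,t_1)$ is a continuity point of $E$ and a Lebesgue point of both $\dot x$ and the Borel map $t\mapsto T(x(t))$. For the latter we use the Hausdorff distance $d_H$. Fix such a $t_0$, and set
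$$S=T(x(t_0)),\qquad e=\frac{\dot x(t_0)}{\|\dot x(t_0)\|},\qquad\psi=g(t_0,x(t_0),\cdot).$$
Let $w^*$ minimize $\psi$ over $S$.

There are times $t_n\downarrow t_0$ with $T(x(t_n))\to S$. Monotonicity between $x(t_n)$ and $x(t_0)$ gives $\langle w'-w,e\rangle\ge0$ for all $w,w'\in S$. Thus
$$S_0:=S-w^*\subset e^\perp.$$

By (3.1) and continuity of $E$ at $t_0$, all cluster points of $w_\varepsilon(t)$ as $(t,\varepsilon)\to(t_0,0)$ belong to
$$\Gamma=\{w\in S:\psi(w)=E(t_0)\}.$$
If $E(t_0)=\psi(w^*)$, Lemma 2.2 gives $\dot x(t_0)=\Phi(t_0,x(t_0),w^*)$, as required. Suppose instead that $\gamma=E(t_0)-\psi(w^*)>0$. By convexity,

$$\langle w-w^*,-\nabla\psi(w)\rangle\le-\gamma\qquad(w\in\Gamma). \tag{3.3}$$

We derive a contradiction.

**Step 3: Choice of a point and a scale.** By (3.2), the $e$-components of $\dot x$ and $\dot x_\varepsilon$ are at least $\|v_0\|/4$. Parametrize the curves $x$ and $x_\varepsilon-\varepsilon(w^*-w_0)$ by $s=\langle\,\cdot-x(t_0),e\rangle$. This gives uniformly Lipschitz curves $X(s)$ and $X_\varepsilon(s)$ near $s=0$.

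Put $u=X_\varepsilon-X\in e^\perp$, and let $q(s)$ be the value of $w_\varepsilon-w^*$ at the time corresponding to $X_\varepsilon(s)$. Then

$$w^*+q(s)\in T\big(X(s)+u(s)-\varepsilon q(s)\big). \tag{3.4}$$

Define
$$V(u)=\max_{p\in S_0}\big\{\langle p,u\rangle-\tfrac\varepsilon2\|p\|^2\big\},\qquad b(s)=\int_0^s\big(d_H(T(X),S)+\|X'-e\|\big).$$
The function $V$ is nonnegative, vanishes at zero, and is Lipschitz uniformly in $\varepsilon$. Moreover, $b(s)=o(s)$.

For each large $n$, choose first $H\le1/n$ and then $\varepsilon$ so small that
$$b(H)<\frac H{4n^2},\qquad V(u(0))<\frac H{4n},$$
and that $\|u\|+\varepsilon<H/2$ and $\operatorname{dist}(q,S_0)\le1/n$ on $[0,H]$.

Let $s_n$ minimize $V(u(s))+s/n-nb(s)$ on $[0,H]$. Our choices force $s_n<H/2$. Minimality and the Lipschitz bound give, for $0\le h\le H/2$,

$$V(u(s_n+h))-V(u(s_n))\ge-h/n,\qquad b(s_n+h)-b(s_n)=O(h/n). \tag{3.5}$$

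Here and below, constants are independent of $n$.

Put $\rho=\|u(s_n)\|+\varepsilon$, $h_n=\rho n^{-1/4}$ and $J_n=[s_n,s_n+h_n]$. By (3.5) with $h=\rho$, every $s\in J_n$ is within $\rho n^{-1/2}$ of some $s'$ with $d_H(T(X(s')),S)=O(n^{-1/2})$. Monotonicity between $X(s')$ and the point in (3.4) yields
$$\langle q-p,u-\varepsilon q\rangle\ge-O(\rho n^{-1/2})\qquad(p\in S_0,\ s\in J_n).$$
Since $\|q\|^2-\|p\|^2\le2\langle q,q-p\rangle$, it follows that

$$V(u)\le\langle q,u\rangle-\tfrac\varepsilon2\|q\|^2+O(\rho n^{-1/2})\quad\text{on }J_n. \tag{3.6}$$

**Step 4: Use of the dimension.** Pass to a subsequence with $(u(s_n),\varepsilon)/\rho\to(U,\kappa)$. Then $U\in e^\perp$, $\|U\|+\kappa=1$, and $u/\rho\to U$ uniformly on $J_n$.

By (3.6), every cluster point of the values of $q$ on $J_n$ maximizes $\langle p,U\rangle-\frac\kappa2\|p\|^2$ over $S_0$. If $\kappa>0$, the maximizer is unique. If $\kappa=0$, all maximizers lie in an affine space of dimension $m-2\le1$.

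After adding $w^*$, these cluster points also lie in $\Gamma$. By Lemma 2.2, the corresponding velocities $\dot x_\varepsilon$ have at most two cluster values. Each $\dot x_\varepsilon$ is continuous and each $J_n$ is connected. Hence, along a subsequence, the velocities converge uniformly on $J_n$ to a single vector $\bar v$.

We may also assume $q_n:=q(s_n+h_n)\to\bar q$, so that $\bar v=-\nabla\psi(w^*+\bar q)$. By the second part of (3.5),
$$\frac{u(s_n+h_n)-u(s_n)}{h_n}\longrightarrow\frac{\bar v}{\langle\bar v,e\rangle}-e.$$
Apply (3.6) at $s_n+h_n$, and bound $V(u(s_n))$ from below using a point of $S_0$ within $1/n$ of $q_n$. Together with (3.5), this gives
$$-h_n/n\le\langle q_n,u(s_n+h_n)-u(s_n)\rangle+O(\rho n^{-1/2}).$$
Divide by $h_n$ and let $n\to\infty$. Since $\bar q\perp e$, we obtain $\langle\bar q,\bar v\rangle\ge0$, contradicting (3.3). □

**Theorem 3.2.** *Let $\delta>0$, and let $\alpha$ be a positive $C^1$ function satisfying (1.3). There are a polytope $C\subset\mathbb R^4$, an operator $T$ satisfying Assumption 2.1 with values in the unit ball, and an initial point in $C$ from which (1.1), equivalently (1.2), has no global solution.*

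*Proof.* By the rescalings of Section 2, it suffices to construct a bounded operator for (1.2), and we may multiply $\alpha$ by a constant.

In the construction, a variable $z$ is pushed away from zero by contact with one face of $C$. When $z>0$, an oscillation against a second face delays the trajectory. Because the step is decreasing, this delay prevents contact with the first face.

**Step 1: Choice of the time origin.** The function $\Lambda(t)=\alpha(t)+\int_0^t\alpha$ tends to infinity. Let $t'$ be the first time it reaches a chosen regular value above $\Lambda(0)$. The time $t''=\inf\{t\ge t':\dot\alpha(t)<0\}$ is finite by (1.3), and $\dot\Lambda>0$ on $[t',t'']$. We can therefore choose $t_0\ge t''$, close to $t''$, with
$$-\alpha(t_0)<\dot\alpha(t_0)<0,\qquad\Lambda(t)<\Lambda(t_0)\quad(t<t_0).$$
Shift $t_0$ to zero and normalize $\alpha(0)=1$. The initial time is now $-t_0$, and

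$$-1<\dot\alpha(0)<0,\qquad\alpha(t)-\int_t^0\alpha<1\quad(-t_0\le t<0). \tag{3.7}$$

**Step 2: Construction.** Set
$$\kappa=\frac{1+\dot\alpha(0)}8,\qquad N=\frac{60}{\kappa\varepsilon_0},\qquad d=\frac1{10N},\qquad\tau_j=2^{-j}.$$
Define $h(\tau)=0$ for $\tau\le0$. On $[\tau_j,2\tau_j)$, $j\ge1$, define
$$h(\tau)=\begin{cases}-\tau_j,&12\nmid j,\\ -\tau_j+(\tau_j+\tau_j^3)\big(1-|2\tau/\tau_j-3|\big),&12\mid j.\end{cases}$$
We call intervals of the first kind *quiet*. The function $h_+$ is $4$-Lipschitz, and $h_+(\tau)\le\tau_+^3$.

For small $\tau\ge0$, put
$$v(\tau)=1-\tau+\kappa h(\tau),\qquad\bar t(\tau)=\int_0^\tau\frac1v,\qquad s(\tau)=\frac{v(\tau)}{\alpha(\bar t(\tau))}.$$
On a sufficiently small interval $[0,\tau_{j_0})$, we have almost everywhere
$$s'=\frac{\kappa h'-1-\dot\alpha(\bar t)/\alpha(\bar t)}{\alpha(\bar t)}\in[-3,-3\kappa],$$
and $s$ has a downward jump $\beta_j\in[0.5\kappa\tau_j,\,0.6\kappa\tau_j]$ at each $\tau_j$. Thus
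$$s(\tau)=1-a(\tau)-\sum_{\tau_j\le\tau}\beta_j,$$
where $a$ is Lipschitz, $a(0)=0$ and $3\kappa\le a'\le3$. Extend $a$ with these bounds to $\tau>0$, and by zero to $\tau<0$. Let $\mathcal B$ be the maximal monotone graph obtained by filling the jumps of $\sigma\mapsto\sum_{j>j_0,\ \tau_j\le\sigma}\beta_j$.

Use coordinates $x=(\tau,z,\xi_1,\xi_2)$, and define
$$Z=(-\infty,0]\cup\bigcup_{k\in\mathbb Z}[64^k,8\cdot64^k],\qquad\sigma=\tau+N\xi_1,\qquad\ell=\tau_+z,$$
$$\rho=\operatorname{dist}(\ell,Z)+h_+(\tau),\qquad\zeta=\rho^2+i\int_0^\ell\operatorname{dist}(\cdot,Z).$$
On $O=\{\tau<1,\ |z|<1\}$, let
$$T_0(x)=\big\{(a(\tau)+b-1,\ z,\ p_1+Nb,\ p_2):\ b\in\mathcal B(\sigma),\ p\in B(\xi,\zeta)\big\}.$$
This operator is bounded, with nonempty convex values and closed graph.

To check monotonicity, take two points and put $e=|\tau_+-\tau'_+|+|z-z'|$. Then $|\ell-\ell'|\le e$ and $|\rho-\rho'|\le5e$, so $|\zeta-\zeta'|\le11\rho e+26e^2$. Lemma 2.3(iii) and $\|p-p'\|\le3d$ give
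$$\langle p-p',\xi-\xi'\rangle\ge\rho^2\|p-p'\|^2-22d\rho e\|p-p'\|-156d^2e^2\ge-300d^2e^2.$$
The terms $a(\tau)$ and $z$ contribute at least $\kappa e^2$, and the terms in $b$ contribute $(b-b')(\sigma-\sigma')\ge0$. Since $300d^2\le\kappa$, the operator $T_0$ is monotone.

Extend $T_0$ to $T$ by Lemma 2.1. Take
$$C=\{\tau+\xi_2\le1,\ \tau-z\le1\}\cap[-R,R]^4,\qquad x(-t_0)=\Big(-\int_{-t_0}^0\alpha,\,0,0,0\Big).$$
Since $T$ is bounded, we can choose $R$ so large that the cube constraints are inactive up to time $1$. Suppose that a solution exists beyond time zero.

**Step 3: Every solution reaches the origin at time zero.** While $x\in O$, put $\tilde s=1-a(\tau)-b$ and $L=\tau+\alpha\tilde s$. The optimality conditions for the projection give

$$\begin{aligned}\dot\tau&=\alpha\tilde s-\mu_1-\mu_2,&\dot z&=-\alpha z+\mu_2,\\ \dot\xi_1&=-\alpha(p_1+Nb),&\dot\xi_2&=-\alpha p_2-\mu_1,\end{aligned} \tag{3.8}$$

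where the multipliers of the two constraints satisfy

$$2\mu_1=(L-1+\xi_2-\alpha p_2-\mu_2)_+,\qquad2\mu_2=(L-1-(1-\alpha)z-\mu_1)_+. \tag{3.9}$$

On any interval where $\xi_2=\mu_2=0$, we have $\mu_1=-\alpha p_2$, and therefore

$$\mu_1=(L-1)_+. \tag{3.10}$$

Suppose $x(t)=(-\int_t^0\alpha,0,0,0)$ up to some negative time. Shortly afterwards, $a=b=\zeta=0$. By (3.7), (3.9) and continuity, $L<1$, $\mu_2=0$ and $\mu_1\le\alpha d/2$. Hence $z$ stays zero, and so does $\xi$, by Lemma 2.3(i). Now (3.10) gives $\mu_1=0$, so the formula for $x$ persists. It follows that $x(0)=0$.

**Step 4: Estimates for small $t>0$.** Constants in $O(\cdot)$ may now depend on all the data. For small $t$ we have $0.9\le\alpha\le1$ and $z\ge0$. The quantities $x$, $b$ and $L-1$ are $O(t)$. Thus
$$\mu_2\le\tfrac12(L-1)_+,\qquad\mu_1\le\tfrac12\alpha d+O(t),\qquad\dot\tau,\dot\sigma\in[\tfrac12,2].$$
By Lemma 2.3(i),

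$$\frac{\mathrm d}{\mathrm dt}|\xi_k|\le-\frac d4\quad\text{whenever }|\xi_k|>2d|\zeta|. \tag{3.11}$$

Since $\zeta=O(t^4)$, this gives $\xi=O(t^4)$. Consequently $\tilde s=s(\tau)$, except when $\tau$ is within $O(\tau_j^4)$ of some $\tau_j$. At those times $|\tilde s-s|\le\beta_j$. Hence $\int_0^t|\tilde s-s|=O(t^5)$.

Define the delay $\Delta(t)=t-\bar t(\tau(t))$. By (3.7),
$$(\alpha(\bar t)-\alpha(t))\,s=k(t)\Delta,$$
where $k(t)$ lies between two positive constants. Substitution gives

$$v\dot\Delta=k\Delta+\alpha(s-\tilde s)+\mu_1+\mu_2,\qquad L-1=\kappa h+\alpha(\tilde s-s)-k\Delta. \tag{3.12}$$

By variation of constants,

$$\tfrac12\int_0^t(\mu_1+\mu_2)-O(t^5)\le\Delta(t)\le2\int_0^t(\mu_1+\mu_2)+O(t^5). \tag{3.13}$$

If $\tilde s>s$, then $0\le\tau-\tau_j=O(\tau_j^4)$ for some $j$, and so
$$\kappa h+\alpha(\tilde s-s)\le-0.4\kappa\tau_j+O(\tau_j^4).$$
On quiet intervals, $h\le-\tau/2$. Since $\Delta\ge-O(t^5)$, we conclude that

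$$L-1\le\kappa\tau^3-k\Delta\ \text{ for all small }t,\qquad L-1\le-\kappa\tau/4\ \text{ on quiet intervals}. \tag{3.14}$$

In particular, $\mu_2=0$ on quiet intervals.

**Step 5: We have $z(t)>0$ for all small $t>0$.** Since $\dot z\ge-z$, the only alternative is that $z$ vanishes on an interval starting at zero. Suppose so. Then $\mu_2=0$ and $\zeta=h_+(\tau)^2$, and Lemma 2.3(ii) gives $p_2\xi_2\ge0$.

The point $x+\dot x$ belongs to $C$, so $\tau+\dot\tau\le1$. If $\mu_1>0$, then
$$\xi_2+\dot\xi_2=1-\tau-\dot\tau\ge0.$$
Together with (3.8), this shows that $\xi_2\dot\xi_2\le0$ in all cases. Thus $\xi_2=0$.

By (3.10) and (3.14), $\mu_1=(L-1)_+=O(t^3)$. Hence $\Delta=O(t^4)$.

Take a large multiple $j$ of $12$, and consider the interval of times on which $\tau\in[\tau_j,2\tau_j)$ and $h(\tau)\ge\tau_j^3/2$. There $\tilde s=s$, so (3.12) gives $L>1$, and hence $\mu_1>0$. But $\zeta>0$ and $\xi_2=0$ force $p_2=0$, and then (3.8) gives $\mu_1=0$. This contradiction proves the claim.

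**Step 6: A positive $z$ forces $\mu_2=0$.** Again let $j$ be a large multiple of $12$. The range $\tau_{j+11}\le\tau<\tau_j$ is quiet. There $\dot z=-\alpha z$, so $z$ decreases, while $\ell=\tau z$ increases.

Between $\tau=\tau_{j+10}$ and $\tau=\tau_j$, the value of $\ell$ grows by a factor greater than $512$. It therefore traverses a whole component $[A,8A]$ of $Z$. During this traversal,
$$\zeta=ir,\qquad r\text{ is constant},\qquad A^2/6\le r=O(\tau_j^4).$$
The lower bound comes from integrating over the gap $(A/8,A)$. Also, $\tau$ grows by a factor of at least $8$ during the traversal, so it covers $[\tau_n/2,2\tau_n]$ for some $n$ with $j<n<j+10$.

From $\tau=\tau_{j+11}$ until the end of the traversal, $|\zeta|\le\frac32\ell^2\le600r$. Since $\xi=O(\tau_j^4)$, (3.11) brings $|\xi_1|$ and $|\xi_2|$ down to at most $Mrd$ before $\tau$ reaches $\tau_{j+10}$, and keeps them there during the traversal.

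Let $I_-$ and $I_+$ be the time intervals on which $\sigma$ belongs to $[3\tau_n/4,\tau_n]$ and $[\tau_n,5\tau_n/4]$, respectively. Each has length at least $\tau_n/8$. On $I_\pm$, the value $b=b_\pm$ is constant almost everywhere. Equations (3.8)–(3.9) have the form required in Lemma 2.4, with
$$\gamma_\pm=-Nb_\pm,\qquad\eta=N\beta_n,\qquad\theta_\pm=\frac{1-L-\xi_2}\alpha=\Big[\frac{1-\tau-\xi_2}\alpha-1+a(\tau)\Big]+b_\pm.$$
For large $j$, we have $|\gamma_\pm|\le d/4$, and $\theta_\pm\ge0$ by (3.14). The bracket vanishes at $t=0$. It is $11$-Lipschitz, because $|\dot\tau|\le2$, $|\dot\xi_2|\le1$, $|\dot\alpha|\le1$ and $a'\le3$. Since $t\le2\sigma$ and $b\le\sigma$, both the maximum and the variation of $\theta_\pm$ are at most $30\tau_n\le\varepsilon_0\eta$.

Lemma 2.4 now gives
$$\int_{I_-\cup I_+}\mu_1\ge3\tau_n^2-O(\tau_j^4).$$
By (3.13), $\Delta\ge\tau_n^2\ge2^{-20}\tau_j^2$ while $\tau\in[\tau_j,2\tau_j)$. By (3.14), $L<1$ and $\mu_2=0$ there.

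Thus $\mu_2=0$ for almost all small $t>0$. Since $z(0)=0$, (3.8) gives $z=0$, contradicting Step 5. □

Adding inactive coordinates extends the example to every $m\ge4$. The two theorems therefore give the following.

**Corollary 3.1.** *Fix $\delta>0$ and a positive $C^1$ step satisfying (1.3). System (1.1) has a global solution for every closed convex $C\subset\mathbb R^m$, every $x(0)\in C$, and every $T$ satisfying Assumption 2.1 with values in the unit ball, if and only if $m\le3$.*

## 4. The case of convex minimization

Let $\varphi:\mathbb R^m\to\mathbb R$ be convex and $f(x,y)=\varphi(y)-\varphi(x)$, so that $T=\partial\varphi$. Without normalization, the usual chain rule argument for doubly nonlinear equations [7] applies. We include it for comparison.

**Proposition 4.1.** *If $T=\partial\varphi$ and $\alpha$ is positive and continuous, then (1.2) has a local solution from every point of $C$. It has a global solution if $T$ is bounded on $C$.*

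*Proof.* Solve (1.2) with $w_\varepsilon=\nabla\varphi_\varepsilon(x_\varepsilon)$, where $\varphi_\varepsilon$ is the Moreau envelope. On a common interval and along a subsequence, $x_\varepsilon\to x$ uniformly and $(\dot x_\varepsilon,w_\varepsilon)\rightharpoonup(\dot x,w)$ in $L^2$, with $w\in\partial\varphi(x)$ almost everywhere.

The chain rule and locally uniform convergence of $\varphi_\varepsilon$ give $\int\langle w_\varepsilon,\dot x_\varepsilon\rangle\to\int\langle w,\dot x\rangle$. By (2.1),
$$\int\frac1\alpha\|\dot x_\varepsilon-\Phi(t,x_\varepsilon,w)\|^2\le-\int\langle\dot x_\varepsilon-\Phi(t,x_\varepsilon,w),w_\varepsilon-w\rangle\to0.$$
Hence $\dot x=\Phi(t,x,w)$. Continuation is as in Theorem 3.1. □

**Theorem 4.1.** *For every $\delta>0$ and every positive continuous $\alpha$, there are a convex function $\varphi:\mathbb R^5\to\mathbb R$ and a cube $C\ni0$ such that (1.1), with $T=\partial\varphi$ and $x(0)=0$, has no solution on any interval $[0,t_1)$, $t_1>0$.*

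*Proof.* By dilation, we may assume $\alpha(0)=200$.

**Step 1: A planar rotation.** Put $e=(1,0)$ and
$$q_1=(2,1),\quad q_2=(1,2),\quad q_3=(-1,-1),\qquad(\nu_1,\nu_2,\nu_3)=(\tfrac{11}2,8,1).$$
Set $p_i=q_i+3e$ and $V_i=\nu_ie-p_i$. Thus $V_1=(\frac12,-1)$, $V_2=(4,-2)$ and $V_3=(-1,1)$. With $k=(1,-24)$, direct calculation gives

$$\big(\langle q_i,V_j\rangle\big)_{ij}=\begin{pmatrix}0&6&-1\\-3/2&0&1\\1/2&-2&0\end{pmatrix},\qquad11\nu_i=36+\langle k,V_i\rangle. \tag{4.1}$$

Since $q_1+q_2+3q_3=0$, the function $\rho(\xi)=\max_i\langle q_i,\xi\rangle$ is comparable to $\|\xi\|$.

**Step 2: Construction.** Use coordinates $x=(r,\tau,\sigma,u)$ with $u\in\mathbb R^2$. Write $\omega=(\tau,\sigma)$ and $\xi=u+\tau e$. Define
$$C=[0,20]\times[-19,1]\times[-10,10]^3,$$
$$A(\tau)=\frac{\alpha(-\log(1-\tau))}{1-\tau},\qquad g_i(\omega)=(\tau-20+\langle p_i,e\rangle,\ \sigma-1,\ p_i).$$
Choose a small square $S=[0,\varepsilon]^2$ on which $190\le A\le210$ and $\|g_i\|\le20$. On $S$, put
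$$\bar h_i=\sqrt{\nu_i^2A^2-\|g_i\|^2}\in[180,1680],\qquad W_i=(\bar h_i,g_i).$$
Then $\|W_i\|=\nu_iA$. For a probability vector $\theta$, define
$$E(\omega,\theta)=\sum_i\theta_i\nu_i-\frac1A\Big\|\sum_i\theta_iW_i\Big\|.$$
We have $0\le E\le20/190<1/6$.

If $\frac12\le\theta_3\le\frac23$, the triangle inequality is strict, because the last coordinate of $W_3$ is negative and those of $W_1,W_2$ are positive. By compactness, $E\ge E_0>0$ for all such $\theta$ and all $\omega\in S$.

Choose $\kappa$ with
$$\frac{11}{36}<\kappa<\frac{11}{36-10E_0}.$$
Put $\tau_j=1/j!$, $\tau_j'=(1+1/j)\tau_j$ and
$$\Omega=\bigcup_{j\ge2}\{\omega:\ \tau_j\le\tau\le\tau_j',\ \sigma\ge\kappa\tau\}.$$
Let $h_i=\bar h_i$ on $S\setminus\Omega$, and $h_i=1680$ elsewhere. Finally, set $\varphi=\max_i\varphi_i$, where
$$\varphi_i(x)=\langle p_i,\xi\rangle-20\tau-\sigma+\sup_{\omega'\in\mathbb R^2}\big\{\langle\omega',\omega\rangle-\tfrac12\|\omega'\|^2+h_i(\omega')r\big\}.$$
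These functions are finite and convex. The $r$-component of every subgradient lies in $[180,1680]$.

At $r=0$, the supremum equals $\|\omega\|^2/2$. The active indices are therefore those maximizing $\langle q_i,\xi\rangle$, and the remaining components of a subgradient form a convex combination of the active $g_i$.

For small $r$, only points $\omega'$ within $O(\sqrt{|r|})$ of $\omega$ matter in the supremum. If $h_i$ is continuous at $\omega$, it follows that $\varphi_i$ has all its partial derivatives at $r=0$. Being convex, it is differentiable there, with gradient $(h_i(\omega),g_i(\omega))$.

**Step 3: The motion.** Suppose that a solution exists, and consider small $t>0$. Since $r\ge0$ and $w_r>0$, we have $\dot r\le0$, so $r=0$. Hence $180\le\|w\|\le1700$, and $\lambda=\alpha/\|w\|$ lies in $[0.1,1.2]$.

Since $w_\tau\le-14$, the constraint $\tau\le1$ is active in the projection. The constraints on $\sigma$ and $u$ are inactive. Thus $\dot\tau=1-\tau$, so $\tau=1-e^{-t}$ and $\alpha(t)=A(\tau)\dot\tau$. With $\nu=\|w\|/A$, we obtain

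$$\dot\tau=\lambda\nu,\qquad\dot\sigma=\lambda(1-\sigma),\qquad\dot\xi=\lambda\Big(\nu e-\sum_i\theta_ip_i\Big), \tag{4.2}$$

where $\theta$ is a probability vector supported on the active indices. In particular, $\omega(t)\in\operatorname{int}S$.

In the interior of $\Omega$ we have $\nu\ge8$, and hence $\dot\xi_1>0$.

Outside $\Omega$ we have $w=\sum_i\theta_iW_i$. Equations (4.1) and (4.2) then give

$$\dot\xi=\lambda\Big(\sum_i\theta_iV_i-Ee\Big),\qquad11\dot\tau-\langle k,\dot\xi\rangle=(36-10E)\lambda. \tag{4.3}$$

Consider a time interval spent outside $\Omega$. If exactly two indices $i,j$ are active, then $\langle q_i-q_j,\dot\xi\rangle\ne0$. Indeed, $\langle q_i-q_j,V_i\rangle$ and $\langle q_i-q_j,V_j\rangle$ have the same sign and modulus at least $1/2$, while $E|\langle q_i-q_j,e\rangle|<1/2$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so such times form a null set. Therefore, almost everywhere on $\{\xi\ne0\}$, exactly one index is active, $E=0$, and $\rho(\xi)$ has derivative zero.

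Almost everywhere on $\{\xi=0\}$ we have $\dot\xi=0$. Its second coordinate gives $\theta_1+2\theta_2=\theta_3$, so $\theta_3\in[\frac12,\frac23]$ and $E\ge E_0$.

It follows that $\rho(\xi)$ is constant on the interval. If this constant is positive, then $E=0$ almost everywhere. If it is zero, then $E\ge E_0$ almost everywhere.

**Step 4: The contradiction.** Let $\rho_j$ be the value of $\rho(\xi)$ while $\tau_{j+1}'<\tau<\tau_j$. Since $\xi$ is Lipschitz and $\xi(0)=0$, we have
$$\rho_j=O(\tau_{j+1})=o(\tau_j).$$
Integrate the second identity in (4.3) over this period, and use $\dot\sigma=\lambda(1-\sigma)$. Both the time elapsed before the period and the duration of the following window $\tau_j\le\tau\le\tau_j'$ are $o(\tau_j)$. For large $j$, there are two cases.

- If $\rho_j>0$, then $\sigma/\tau=11/36+o(1)<\kappa$ throughout the window. The trajectory avoids $\Omega$, so $\rho_{j-1}=\rho_j$.
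- If $\rho_j=0$, then $\sigma/\tau\ge11/(36-10E_0)-o(1)>\kappa$ throughout the window. There $\xi_1$ increases strictly from zero, so $\rho_{j-1}>0$.

In either case $\rho_{j-1}>0$. Hence the first case holds for all large $j$, and $\rho_j$ is eventually a positive constant. This contradicts $\rho_j\to0$. □

## Conclusion

For everywhere defined operators with values in the unit ball, and for $C^1$ steps, the convergence theorem of [10] can be completed by an existence statement exactly in dimensions at most three. For convex minimization, the unnormalized system is locally solvable in every dimension, while the normalization can destroy local existence in dimension five. We have not determined the smallest dimension in which existence can fail when the normalization is active.
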